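# Curriculum Extraction Needs Exponentially Wide Students

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum extraction [GK25] trains the hidden layer of a student network on a random projection of a teacher's hidden layer, and then trains the student's top layer. For $k$-sparse parity, its guarantee asks for a student of width about $2^k$, although $k+1$ ReLU neurons can compute the target.

We show that this exponent cannot be improved. For every fixed $\delta>0$, a student of width $2^{(1-\delta)k}$ has hinge loss $1-o(1)$ under every top layer of subexponential norm. If the extraction step makes the pre-activations of order one or larger, this holds for every top layer, up to width $2^{k-O(\sqrt{k\log k})}$. For Gaussian projections we prove a matching upper bound of $O(k^52^k)$, and the lower bound already holds for an accurate teacher of width $k^5$. The main ingredient is a tight bound for random features: parity on $k$ bits is not linearly separable using $2^{k-O(\sqrt{k\log k})}$ Gaussian ReLU features, however large the output weights are.

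## 1 Introduction

Knowledge distillation [HVD15] is meant to produce a model smaller than its teacher. Sparse parity is a standard test case, because the outputs of an accurate teacher give a gradient-based student little help. Panigrahi et al. [PLM+24] showed that an intermediate checkpoint of the teacher reveals the $k$ relevant coordinates. Gupta and Karmalkar [GK25] obtained the same information from a random projection of the final teacher's hidden layer. Their method, curriculum extraction, reduces the dependence of the sample complexity on the dimension $d$ from $d^{\Omega(k)}$ to $\mathrm{poly}(d)$.

Their student still has width $\tilde\Theta(2^kk)$, and this width puts a factor $2^{O(k)}$ in the sample complexity. The requirement is inherited from the analysis of the teacher in [BEG+22]. For the teacher it is unnecessary: polynomial width is enough. One might therefore expect a better analysis to remove it for the student too. How narrow can an extracted student be?

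**What the projection loses.** The weights of a teacher neuron have nearly equal magnitudes on the support. As a result, one such neuron can have correlation $1/\mathrm{poly}(k)$ with the parity. A student neuron receives a random combination of many teacher weight vectors. This preserves the support, but makes the weights on it nearly independent Gaussians. We show that such neurons need almost as many dimensions to fit parity as there are points in $\{\pm1\}^k$.

### 1.1 Our Results

**Sparse Parity Learning.** We determine the student width up to a factor $2^{o(k)}$. Formal statements are in Section 4.2.

**Theorem 1.1 (Main, Informal).** *Consider the two-stage extraction algorithm of [GK25] for $k$-sparse parity.*

1. *For fixed $\delta>0$, a student of width $2^{(1-\delta)k}$ has hinge loss $1-o(1)$ for every top layer of norm $2^{o(k)}$.*
2. *If the step size of the first stage is larger by a factor of at least $\sqrt k$, no norm bound is needed, and the conclusion holds up to width $2^{k-O(\sqrt{k\log k})}$.*
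3. *For Gaussian projections, width $O(k^52^k)$ suffices for loss $o(1)$.*

*The lower bounds cover the sign projections and teacher widths of [GK25]. For Gaussian projections they cover every teacher width from $k^5$ upward, and the teacher itself attains loss $o(1)$ at all these widths.*

Thus extraction can require a student exponentially wider than its teacher. A wider teacher or a larger batch does not help.

**Random Features.** The proof gives a result that does not mention distillation (Theorem 4.5). With high probability, no linear combination of $2^{k-O(\sqrt{k\log k})}$ standard Gaussian ReLU features has the sign of parity on all of $\{\pm1\}^k$. With weights in $\{\pm1\}$, by contrast, $O(k^4)$ features suffice [ACHK25].

## 2 Related Work

**Knowledge Distillation.** Both [PLM+24] and [GK25] use students of width $\tilde\Theta(2^k)$. Their lower bounds concern one-shot distillation and leave open whether this width is needed. Dense sign projections have since been used to distill hidden layers of language models [SP26]. Sarkar and Deka [SD26] study a minimum student width arising from the capacity to store features. Capacity is not the obstacle here, since a student of width $k+1$ can represent the target.

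**Hardness of a Fixed Parity.** The closest earlier results are those of Abbe, Cornacchia, Hązła and Kougang-Yombi [ACHK25] and Shoshani and Shamir [SS25], who address a question of [AB22]. They show that a Gaussian neuron has correlation $2^{-\Omega(k)}$ with the full parity, and that noisy gradient descent on the correlation loss fails. The contrast between sign weights and Gaussian weights is from [ACHK25], and our Proposition 4.4 adapts their positive result.

These correlation bounds imply that either the width or the output weights are exponentially large. They do not bound the width alone, because large output weights might cancel everything except the small component along the parity.

**Lower Bounds for Random Features.** Yehudai and Shamir [YS19] also prove bounds of the width-or-norm type. Kamath, Montasser and Srebro [KMS20] and Hsu et al. [HSSV21] remove norm assumptions by a dimension argument, which needs many nearly orthogonal symmetric copies of the target. Every symmetry of the cube fixes the full parity up to sign, so that argument does not apply. The results of [GMMM21] need no norm bound, but concern squared loss, spherical inputs and polynomial widths. In the other direction, [BRS26] bounds the number of random features that give full rank on a finite set.

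We know of no earlier exponential width bound for the full parity with unrestricted output weights. We certify ours by a dual witness, as is standard for threshold degree [ABFR94]. Its construction uses steps that leave a potential unchanged to first order, an idea familiar from discrepancy algorithms [LRR17].

## 3 Curriculum Extraction

Inputs $x$ are uniform on $\{\pm1\}^d$, and the target is $\chi(x)=x_1\cdots x_k$. Let $\sigma(y)=\max(0,y)$ and $\phi_c(y)=\sigma(y+c)-\sigma(-y+c)$.

**Definition 3.1 (Trained Teacher).** The teacher has $m_t=2n$ hidden neurons $\sigma(\pm v_\ell\cdot x+c_\ell)$, $\ell\in[n]$, where
$$v_\ell=\frac{u_\ell}{2k}+z_\ell .$$
The $u_\ell$ are uniform on $\{\pm1\}^k\times\{0\}^{d-k}$, the $c_\ell$ are uniform on $\{-1+\frac1k,-1+\frac2k,\dots,1-\frac1k\}$, and all of these are independent. The $z_\ell$ may depend on them arbitrarily, subject to $\|z_\ell\|_2\le d^{-1/2}$.

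This is the form of the trained teacher used in [GK25, Lemmas C.2 and D.3]. There $z_\ell$ consists of out-of-support weights of magnitude $\frac{k-1}{2k(d-k)}$ and a negligible gradient error.

**Definition 3.2 (Two-Stage Extraction [GK25]).** The student is $f_s(x)=\sum_{i=1}^{m_s}a_i\sigma(w_i\cdot x+b_i)$. Fix any initial weights $w_i^0\in\{\pm1\}^d$ and biases $b_i\in(-1,1)$.

1. **Projection.** Draw independent $\xi_{i\ell}$, either uniform signs or standard Gaussians. The target for neuron $i$ is $T_i(x)=m_t^{-1}\sum_{\ell}\xi_{i\ell}\,\phi_{c_\ell}(v_\ell\cdot x)$.
2. **Hidden layer.** Take one gradient step of size $\eta$ on the correlation loss, with weight decay that cancels the initial weights. With $\widehat{\mathbb E}$ denoting the mean over $B_1$ fresh inputs, this gives
$$w_i=\eta\,\widehat{\mathbb E}\big[\mathbf 1(w_i^0\cdot x+b_i\ge0)\,T_i(x)\,x\big].$$
3. **Top layer.** Keep $w_i,b_i$ fixed and choose $a\in\mathbb R^{m_s}$.

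The analysis in [GK25] uses sign projections and $\eta=\sqrt{m_t}$, and chooses $a$ by SGD. We allow any method of choosing $a$.

## 4 The Student Width Needed for Sparse Parities

### 4.1 Preliminaries

Logarithms are in base 2. Throughout, $k$ is sufficiently large, and asymptotic notation is uniform in all other parameters. As in [BEG+22], $k$ is even and $d$ is odd. We assume
$$d\ge k^4,\qquad m_t\ge k^5,\qquad B_1\ge(kd)^2\log(m_td),\qquad \eta\ge\sqrt{m_t}.$$
For sign projections we also assume $m_t\ge2^k$. These ranges include the parameters of [GK25].

The hinge loss is $L(f)=\mathbb E_x\max(0,1-\chi(x)f(x))$, so the zero function has loss 1. We write $\lambda=\eta/(k\sqrt{m_t})$ for the scale of the student's in-support weights. For functions on $\{\pm1\}^k$, the pairing $\langle g,h\rangle=\mathbb E[gh]$ and the norms $\|g\|_q$ use the uniform measure.

**Definition 4.1.** A random vector $w\in\mathbb R^k$ is *nearly Gaussian* if it can be coupled with a vector $w^\circ$ whose density is at most $k$ times that of $N(0,I_k)$, in such a way that $\Pr[\|w-w^\circ\|_2>k^52^{-k/2}]\le4^{-k}$.

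### 4.2 Theoretical Results

**Theorem 4.2 (Narrow Students Fail).** *There is an absolute constant $C$ with the following property. Let $r\ge\sqrt{k\log k}$ and $m_s\le2^{k-Cr}$, and put $J=\{i:|b_i|>r\lambda\}$. With probability $1-o(1)$ over the teacher, batch and projection, every $a\in\mathbb R^{m_s}$ satisfies*
$$L(f_s)\ \ge\ 1-2^{-r}\big(1+\lambda\|a_J\|_2\big).$$
*If $\eta\ge\sqrt{km_t}$, then $J$ is empty, and on the same event no $a$ makes $\chi f_s$ positive everywhere. The loss bound also holds for the squared loss and the base-2 logistic loss.*

The first two parts of Theorem 1.1 follow by taking $r=\delta k/C$ and $r=\sqrt{k\log k}$.

**Theorem 4.3 (Matching Upper Bound).** *Suppose the projection is Gaussian and at least $k^42^k$ of the $b_i$ are zero. With probability $1-o(1)$, some $a$ has $L(f_s)=o(1)$.*

If the biases are drawn from the grid in Definition 3.1, as in [GK25], the hypothesis holds with probability $1-o(1)$ once $m_s\ge4k^52^k$. The upper bound in [GK25] appeals to a lemma stated for weights of nearly equal magnitude on the support. Extracted weights do not have that form, so we give a direct proof.

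**Proposition 4.4 (Narrow Teachers Succeed).** *For every $m_t\ge k^5$, with probability $1-o(1)$ the teacher has a top layer of norm $O(1)$ with hinge loss $e^{-\Omega(d/k^3)}$.*

Theorem 4.2 is deduced from the following statement about $\{\pm1\}^k$.

**Theorem 4.5 (Random ReLU Features).** *There is an absolute constant $C$ with the following property. Let $r\ge\sqrt{k\log k}$ and $m\le2^{k-Cr}$. Let $(w_i,b_i)$, $i\in[m]$, be independent pairs with $w_i$ nearly Gaussian and $|b_i|\le k^2$, where $b_i$ may depend on $w_i$. Put $\sigma_i(x)=\sigma(w_i\cdot x+b_i)$. With probability at least $1-2^{-r}$, there is $g:\{\pm1\}^k\to\mathbb R$ such that*
$$\|g-\chi\|_\infty\le2^{-r},\qquad \langle g,\sigma_i\rangle=0\ \text{ whenever }|b_i|\le r,\qquad \sum_i\langle g,\sigma_i\rangle^2\le2^{-2r}.$$

If all $|b_i|\le r$, then $g$ has the sign of $\chi$ and is orthogonal to every feature. Hence no linear combination of the features has the sign of $\chi$ everywhere.

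#### 4.2.1 Proof Overview

We build $g$ from $\chi$ by imposing one orthogonality constraint at a time. We want the correction for each new feature to have size about $2^{-k/2}$, and we want the corrections to add in squares. Both properties come from measuring corrections in the norm
$$\|g\|_*^2=\|g\|_k^2+2^k\,\mathbb E\langle g,h\rangle^2,$$
where $h$ is a fresh random feature. The first term controls $\|g\|_\infty$. The second keeps the corrected function nearly orthogonal to future features. The norm is smooth, so corrections at a nearest point have no first-order cost.

This works only if no new feature is too close to the span of the earlier ones. A single exception among almost $2^k$ features could be fatal. To exclude exceptions, we run the same correction process on plane waves $e^{-\mathrm i\theta\cdot x}$. Most waves need only a small correction. If a new feature correlates with one of these, the corrected wave certifies that the feature is far from the span.

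One wave per feature gives too large a failure probability. However, the kink of the ReLU makes $\sigma(w\cdot x+b)$ correlate with $e^{-\mathrm itw\cdot x}$ at many scales $t$. At geometrically spaced scales, $tw\bmod2\pi$ reads off successive digits of $w$, which are nearly independent. Each feature therefore has about $k/r$ independent chances, each failing with probability $2^{-\Omega(r)}$. This is enough for a union bound over all features.

### 4.3 Discussion

Our results concern the algorithm that [GK25] analyze, in which the hidden layer is frozen after extraction. Their experiments use an MSE extraction loss and then train the whole network. We prove nothing about that variant. We also bound convex losses and rule out exact classification, but do not claim that the error rate is close to $1/2$.

For small step sizes, Theorem 4.2 charges for output weights on the neurons in $J$, whose biases are much larger than their typical inputs. We do not know how to remove this term while keeping the exponent $(1-o(1))k$.

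## A Organization

Appendix B lists the standard facts we use. Appendix C proves Proposition 4.4, and Appendix D proves Theorem 4.5. Appendix E identifies the law of the extracted weights and proves Theorems 4.2 and 4.3.

## B Preliminaries

**Fact B.1 (Smoothness of $L^q$; see [Pin94]).** For $q\ge2$, the function $F=\|\cdot\|_q^2$ is continuously differentiable, and $F(g+h)\le F(g)+F'(g)[h]+(q-1)\|h\|_q^2$.

**Fact B.2 (Gaussian Coupling [Zai87]; see [BM06, (1.1)]).** Let $Y$ be a sum of independent centered vectors in $\mathbb R^k$, each of norm at most $B$. For every $\delta>0$, $Y$ can be coupled with a centered Gaussian $Z$ of the same covariance so that $\Pr[\|Y-Z\|_2>\delta]\le O(k^2)\exp(-\Omega(\delta/(k^2B)))$.

**Fact B.3 (Khintchine and Minkowski).** If $\xi$ has independent sign or standard Gaussian entries, $G$ is a matrix and $q\ge2$, then $(\mathbb E\|G\xi\|_2^q)^{1/q}\le\sqrt q\,\|G\|_F$.

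**Fact B.4 (Wrapping).** If $X$ has a unimodal density bounded by $D$, then $X\bmod P$ has density at most $1/P+D$. This follows by comparing the periodized sum with an integral.

**Fact B.5 (Integration by Parts).** If $q$ is a Schwartz function with $q(0)=0$, then for $t>0$,
$$\Big|\int_0^\infty q(y)e^{-\mathrm ity}\,dy+\frac{q'(0)}{t^2}\Big|\le\frac{|q''(0)|+\int_0^\infty|q'''|}{t^3}.$$

## C Teacher Analysis

*Proof of Proposition 4.4.* For $u$ uniform on $\{\pm1\}^k$, let $\Delta=\mathbb E[\chi(u)\sigma(\sum_ju_j)]$. Up to sign and a factor $2^{-k}$, this is the $k$-th finite difference of $j\mapsto\sigma(k-2j)$. The second difference is 2 at $j=k/2-1$ and zero elsewhere. Hence
$$|\Delta|=2^{1-k}\binom{k-2}{k/2-1}=\Theta(k^{-1/2}).$$
Changing the signs of $u$ gives $\mathbb E_u[\chi(u)\sigma(u\cdot x)]=\Delta\chi(x)$.

With probability $1-o(1)$, the set $I=\{\ell:c_\ell=0\}$ has size at least $k^4/8$. Take
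$$f_t(x)=\frac{6k}{\Delta|I|}\sum_{\ell\in I}\chi(u_\ell)\,\sigma(v_\ell\cdot x),$$
whose top layer has norm $O(k^{-1/2})$.

The variables $\chi(u_\ell)\sigma(u_\ell\cdot x)$ have sub-Gaussian norm $O(\sqrt k)$. Their average is therefore within $|\Delta|/3$ of $\Delta\chi(x)$ for all $x$, except with probability $2^ke^{-\Omega(k^2)}$. On this event,
$$\chi(x) f_t(x)\ge2-R(x),\qquad R(x)=\frac{6k}{|\Delta||I|}\sum_{\ell\in I}|z_\ell\cdot x|.$$
By the triangle inequality, $R$ has sub-Gaussian norm $O(k^{3/2}d^{-1/2})$. Thus $L(f_t)\le\mathbb E\max(0,R-1)\le e^{-\Omega(d/k^3)}$. ∎

## D Random ReLU Features

In this appendix $x\in\{\pm1\}^k$ and $N=2^k$. Let $M=8k$, let $\Theta=\{2\pi j/M:0\le j<M\}^k$, and put $e_\theta(x)=e^{-\mathrm i\theta\cdot x}$. For uniform $\theta\in\Theta$ we have $\mathbb E_\theta e^{\mathrm i\theta\cdot(x-y)}=\mathbf 1(x=y)$. So for every real function $h$,
$$\mathbb E_\theta|\langle e_\theta,h\rangle|^2=\|h\|_2^2/N.\tag{1}$$

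### D.1 Constructing the witness

**Lemma D.1.** *Let $K\ge64k$, $K^p\ge N$ and $m\le N/K^9$. Consider $m$ i.i.d. copies of a random tuple consisting of a real function $h$ with $\|h\|_2\le1$, frequencies $\theta_1,\dots,\theta_p\in\Theta$, and a bit saying whether $h$ is marked. Suppose that:*

1. *$\mathbb E\langle\chi,h\rangle^2\le K/N$;*
2. *the law of $(\theta_1,\dots,\theta_p)$ is at most $K$ times the uniform law on $\Theta^p$;*
3. *if $h$ is marked, then $|\langle e_{\theta_l},h\rangle|\ge2/K$ for every $l$.*

*With probability at least $1-20/K$, there is a function $g$ orthogonal to every marked $h_i$, with $\|g-\chi\|_\infty\le2/K$ and $\sum_i\langle g,h_i\rangle^2\le K^{-6}$.*

*Proof.* Put $Q(g)=\mathbb E\langle g,h\rangle^2$ and $\|g\|_*^2=\|g\|_k^2+NQ(g)$. This defines a strictly convex norm with $\|g\|_2\le\|g\|_*$ and $\|g\|_\infty\le2\|g\|_*$.

Let $W_i$ be the space of functions orthogonal to the marked members of $h_1,\dots,h_i$. Let $P_ig$ be the point of $W_i$ nearest to $g$ in $\|\cdot\|_*$, and let $D_i(g)=\|g-P_ig\|_*$. Then $D_0=0$. Since $0\in W_i$, we also have $\|P_ig\|_*\le2\|g\|_*$.

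**Safe steps.** Call step $i$ *safe* if $h_i$ is unmarked, or if some $\psi\in W_{i-1}$ has $\langle\psi,h_i\rangle=1$ and $\|\psi\|_*\le4K^2$. In the second case,
$$P_{i-1}g-\langle P_{i-1}g,h_i\rangle\,\psi\in W_i .$$
By optimality, the derivative of $\|\cdot\|_*^2$ at $g-P_{i-1}g$ vanishes on $W_{i-1}$. Since $Q$ is quadratic, Fact B.1 shows that every safe step satisfies
$$D_i(g)^2\le D_{i-1}(g)^2+16kK^4\langle P_{i-1}g,h_i\rangle^2 .$$
For fixed $g$, the function $P_{i-1}g$ is independent of $h_i$. Therefore
$$\mathbb E\langle P_{i-1}g,h_i\rangle^2=\mathbb E\,Q(P_{i-1}g)\le4\|g\|_*^2/N.$$
Let $\nu$ be the number of steps before the first unsafe one, with $\nu=m$ if all are safe. Bounding the sum up to $\nu$ by the sum up to $m$ gives, for every fixed $g$,
$$\mathbb E\,D_\nu(g)^2\le64kK^4\frac mN\|g\|_*^2\le K^{-4}\|g\|_*^2.\tag{2}$$

**All steps are safe.** Call $\theta$ *bad at time $i$* if one of the functions $\psi_0\in\{\cos(\theta\cdot x),\sin(\theta\cdot x)\}$ has $\|\psi_0\|_*>K$ or $D_i(\psi_0)>1/(2K)$. Let $\beta_i$ be the fraction of $\Theta$ that is bad at time $i$. By (1), the sum of $\|\psi_0\|_*^2$ over these two functions has mean at most 3 over $\theta$. Markov's inequality and (2) give
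$$\mathbb E\beta_\nu\le3K^{-2}+12K^{-2},\qquad\text{so}\qquad\Pr[\beta_\nu>1/K]\le15/K.$$

Suppose $h_i$ is marked and one of its frequencies is not bad at time $i-1$. By assumption 3, one of the two associated functions has $|\langle\psi_0,h_i\rangle|\ge1/K$. Then $|\langle P_{i-1}\psi_0,h_i\rangle|\ge1/(2K)$ and $\|P_{i-1}\psi_0\|_*\le2K$. Rescaling $P_{i-1}\psi_0$ shows that step $i$ is safe.

An unsafe step therefore has all $p$ frequencies bad. The bad set depends only on earlier tuples, so assumption 2 gives
$$\Pr[\text{step }i\text{ is unsafe and }\beta_{i-1}\le1/K]\le K^{1-p}\le K/N.$$
If $\nu<m$, then step $\nu+1$ is unsafe. Hence $\Pr[\nu<m]\le15/K+mK/N\le16/K$.

**The witness.** Take $g=P_m\chi$. Assumption 1 gives $\|\chi\|_*^2\le2K$, so (2) gives $\Pr[D_\nu(\chi)>1/K]\le2/K$. Thus $\|g-\chi\|_\infty\le2/K$ except with probability $18/K$.

Finally, let $g^{(i)}$ be the function obtained by the same construction with tuple $i$ deleted. If $h_i$ is marked, then $\langle g,h_i\rangle=0$. Otherwise $g=g^{(i)}$. Since $g^{(i)}$ is independent of $h_i$,
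$$\mathbb E\sum_i\langle g,h_i\rangle^2\le\sum_i\mathbb E\,Q(g^{(i)})\le8Km/N\le8K^{-8}.$$
Markov's inequality completes the proof. ∎

### D.2 Correlations of one neuron

The next lemma is a sharp-exponent form of the correlation bounds in [ACHK25, SS25].

**Lemma D.2.** *For $w\sim N(0,I_k)$, we have $\mathbb E\sup_b\langle\chi,\sigma(w\cdot x+b)\rangle^2\le2^{-k}$.*

*Proof.* Write $\sigma(y)=\frac y2+\frac1\pi\int_0^\infty\frac{1-\cos uy}{u^2}\,du$. The parity is orthogonal to affine functions, and $|\langle\chi,e^{\mathrm iuw\cdot x}\rangle|=\prod_j|\sin uw_j|$. Hence
$$\sup_b|\langle\chi,\sigma(w\cdot x+b)\rangle|\le\frac1\pi\int_0^\infty u^{-2}\prod_j|\sin uw_j|\,du.$$
Since $\mathbb E\sin^2(uw_j)\le\min(u^2,1/2)$, Minkowski's inequality bounds the $L^2$ norm of the right side by $\frac{\sqrt2}\pi\cdot\frac k{k-1}\,2^{-k/2}\le2^{-k/2}$. ∎

**Lemma D.3.** *There are absolute constants $c_0,C_0>0$ and a set $\mathcal R\subseteq\{w:\|w\|_2\le4\sqrt k\}$ of standard Gaussian measure at least $1-8^{-k}$ with the following property. If $w\in\mathcal R$, $r\ge\sqrt k$, $|b|\le r$, $\|\epsilon\|_\infty\le1/k$ and $2^{C_0r}\le t\le2^{c_0k}$, then*
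$$|\langle e_{tw-\epsilon},\sigma(w\cdot x+b)\rangle|\ge t^{-3}.$$

*Proof.* **The set $\mathcal R$.** Let $\alpha=2^{-52}$. Put $w$ in $\mathcal R$ if $\|w\|_2\le4\sqrt k$ and, for every $u\in[1/8,2^k]$, at most $k/8$ indices have $\mathrm{dist}(uw_j,\pi\mathbb Z)<\alpha$.

The norm condition fails with probability at most $e^{-9k/2}$. For fixed $u\ge1/8$, Fact B.4 gives $\Pr[\mathrm{dist}(uw_j,\pi\mathbb Z)<2\alpha]\le16\alpha$. This happens for more than $k/8$ indices with probability at most $2^k(16\alpha)^{k/8}=2^{-5k}$. A union bound over a grid of $u$ with spacing $\alpha/(4\sqrt k)$ proves the measure bound.

Define $\tau=2^{-c_1k}$ by $\tau^5=\cos(\alpha/2)^{k/8}$, so that $0<c_1<1/2$. Let $c_0=c_1/4$. For $w\in\mathcal R$, $|I|\ge k/4$ and $1/8\le|u|\le2^k$, we have $\prod_{j\in I}|\cos(uw_j+\epsilon_j)|\le\tau^5$. Consequently
$$\int_{|u|\ge1/8}(1+|u|^3)\prod_{j\in I}|\cos(uw_j+\epsilon_j)|\;e^{-\tau^2u^2/2}\,du=O(\tau),\tag{3}$$
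where the Gaussian factor handles $|u|>2^k$. The same bound holds with $\epsilon=0$.

**Smoothing.** The range of $t$ is empty unless $r\le c_0k/C_0$, so we may assume that $r/k$ is a small constant or less. Let $Y=w\cdot x+b$, so that $|Y|\le5k$. Let $\gamma$ be the density of $N(0,\tau^2)$, and set
$$\rho(y)=\mathbb E_x\big[e^{\mathrm i\epsilon\cdot x}\gamma(y-Y)\big].$$
The Fourier transform of $\rho$ is $e^{\mathrm iub}e^{-\tau^2u^2/2}\prod_j\cos(uw_j+\epsilon_j)$. By (3), $\rho$ and its first three derivatives are $O(1)$. For $|y|\ge5k+1$ they are $O(e^{-(|y|-5k)})$, by the decay of $\gamma$.

Put $H(y)=\sigma(y)e^{-\mathrm ity}$. The quantity to be bounded is $|S|$, where $S=\mathbb E_x[e^{\mathrm i\epsilon\cdot x}H(Y)]$. We have $|H(Y+\delta)-H(Y)|\le|\delta|(1+5kt)$ and $\tau\le t^{-4}$. Hence $S=\int H\rho+O(k/t^3)$. Fact B.5 with $q(y)=y\rho(y)$ now gives
$$S=-\rho(0)/t^2+O(k^2/t^3).\tag{4}$$

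**Mass near the kink.** Since $|\epsilon\cdot x|\le1$, we have $\mathrm{Re}\,\rho(0)\ge\frac12\mathbb E\gamma(Y)$. At most $k/4$ coordinates have $|w_j|>8$. Taking $u=1$ in the definition of $\mathcal R$, at most $k/8$ have $|w_j|<\alpha$. Among the others choose disjoint sets $I_1,I_2$ of sizes $\lceil k/4\rceil$ and $\lceil9r/\alpha\rceil$, which is possible if $C_0$ is large. Let $I_3=[k]\setminus(I_1\cup I_2)$.

By Chebyshev's inequality, $|b+\sum_{I_3}w_jx_j|\le r+8\sqrt k\le9r$ with probability at least $3/4$. Given this, choosing each sign in $I_2$ to point toward zero brings the sum into $[-8,8]$. So $y=b+\sum_{I_2\cup I_3}w_jx_j$ lies in $[-8,8]$ with probability at least $2^{-O(r)}$.

For such $y$, Fourier inversion gives
$$\mathbb E\,\gamma\Big(y+\sum_{I_1}w_jx_j\Big)=\frac1{2\pi}\int\cos(uy)\prod_{j\in I_1}\cos(uw_j)\,e^{-\tau^2u^2/2}\,du.$$
For $|u|\le1/8$ all factors are positive. For $|u|\le1/(4\sqrt k)$ the product over $I_1$ is at least $1-u^2\|w\|_2^2/2\ge1/2$. The range $|u|>1/8$ contributes $O(\tau)$ by (3). The integral is therefore $\Omega(k^{-1/2})$.

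It follows that $|\rho(0)|\ge2^{-C_1r}$ for an absolute constant $C_1$. If $C_0\ge C_1+1$, then (4) gives $|S|\ge t^{-3}(2^r-O(k^2))\ge t^{-3}$. ∎

### D.3 Proof of Theorem 4.5

Since $m\ge1$, we have $r\le k/C$. We take $C$ large in terms of $c_0$ and $C_0$.

**Reduction to identical laws.** Draw $km$ uniform indices from $[m]$, and for each draw an independent copy of the corresponding pair. Except with probability $me^{-k}\le(2/e)^k$, every index appears. The first copies then have the joint law of the original pairs. A witness for the larger family is a witness for this subfamily. So it suffices to treat $km$ i.i.d. pairs $(w,b)$, where $w$ is still nearly Gaussian.

**The features.** Call a pair *exceptional* if $w^\circ\notin\mathcal R$ or $\|w-w^\circ\|_2>k^52^{-k/2}$. This has probability at most $k8^{-k}+4^{-k}\le2\cdot4^{-k}$. Set $h=0$ for an exceptional pair, and $h=k^{-3}\sigma(w\cdot x+b)$ otherwise. Then $\|h\|_2\le1$. Mark $h$ if the pair is not exceptional and $|b|\le r$. Put
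$$p=\lceil k/r\rceil,\qquad t_l=2^{C_0r}M^{l-1}\quad(l\le p),\qquad K=2^{(3C_0+7)r}.$$
Since $r^2\ge k\log k$, we have $t_l\le2^{(C_0+2)r}\le2^{c_0k}$. Also $K\ge64k$, $K^p\ge N$ and $km\le N/K^9$.

**The hypotheses of Lemma D.1.** Lemma D.2 and the Lipschitz property of $\sigma$ give $\mathbb E\langle\chi,h\rangle^2\le2(k+k^{10})/N\le K/N$. This is assumption 1.

Let $U=t_1w^\circ/(2\pi)\bmod1\in[0,1)^k$. By Fact B.4, its density is at most $k(1+\sqrt{2\pi}/t_1)^k\le2k$. Let $\theta_l$ be $2\pi/M$ times the vector of $l$-th base-$M$ digits of $U$. The digits of a uniform point are independent and uniform, so assumption 2 holds.

By construction, $\theta_l\equiv t_lw^\circ-\epsilon_l\pmod{2\pi}$ with $\|\epsilon_l\|_\infty\le2\pi/M\le1/k$. For marked $h$, Lemma D.3 gives
$$|\langle e_{\theta_l},h\rangle|\ge k^{-3}\big(t_l^{-3}-k^52^{-k/2}\big)\ge2/K.$$
This is assumption 3.

If no pair is exceptional, the witness from Lemma D.1 has all the required properties, because $2/K\le2^{-r}$ and $k^6K^{-6}\le2^{-2r}$. The total failure probability is at most $20/K+2km4^{-k}+(2/e)^k\le2^{-r}$. ∎

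## E Student Analysis

Write $x=(x',x'')$, where $x'$ contains the first $k$ coordinates. For a matrix $G$ with $d$ rows, let $G'$ and $G''$ be the corresponding blocks of rows. Let $\xi_i=(\xi_{i\ell})_{\ell\le n}$.

### E.1 The weights after the first stage

**Lemma E.1.** *With probability $1-o(1)$ over the teacher and batch, these determine a number $s\in[\lambda/12,\lambda]$ and matrices $G_i\in\mathbb R^{d\times n}$ such that $w_i=sG_i\xi_i$ and, for every $i$:*

1. *$(1-O(1/k))I_k\preceq G_i'G_i'^{\top}\preceq I_k$;*
2. *$\|G_i''\|_F=O(1/k)$;*
3. *$G_i'\xi_i$ is nearly Gaussian.*

*Proof.* Since $d$ is odd and $|b_i|<1$, the indicator in Definition 3.2 equals $\mathbf 1(w_i^0\cdot x>0)$. Thus
$$w_i=\frac{\eta}{2km_t}\sum_\ell\xi_{i\ell}\,g_{i\ell},\qquad g_{i\ell}=2k\,\widehat{\mathbb E}\big[\mathbf 1(w_i^0\cdot x>0)\,\phi_{c_\ell}(v_\ell\cdot x)\,x\big].$$

The function $\phi_c$ is odd, nondecreasing and 2-Lipschitz. In particular $|\phi_{c_\ell}(v_\ell\cdot x)|\le2\|v_\ell\|_1\le3$. So the vector being averaged has sub-Gaussian norm $O(1)$ in every direction. Take a union bound over $\ell$, all $w^0\in\{\pm1\}^d$, and a $\frac12$-net of the sphere of size $5^d$. With probability $1-o(1)$, every $g_{i\ell}$ is within Euclidean distance
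$$O\Big(k\sqrt{(d+\log m_t)/B_1}\Big)\le1/k$$
of its population value.

Because $\phi_{c_\ell}(v_\ell\cdot x)\,x$ is even in $x$, that value is $k\,\mathbb E[\phi_{c_\ell}(v_\ell\cdot x)\,x]$. By Bessel's inequality, deleting $z_\ell$ changes it by at most $2k\|z_\ell\|_2\le2/k$. After this deletion it equals $\gamma_\ell u_\ell$, where $\gamma_\ell$ depends only on $c_\ell$ and is half an average slope of $\phi_{c_\ell}$. Thus $0\le\gamma_\ell\le1$, and $\gamma_\ell\ge1/2$ when $c_\ell\ge0$. Altogether,
$$\|g_{i\ell}-\gamma_\ell u_\ell\|_2\le3/k.$$

With probability $1-o(1)$, the sum $\Gamma^2=\sum_\ell\gamma_\ell^2$ lies in $[n/16,n]$. Let $V$ have columns $\gamma_\ell u_\ell/\Gamma$. Given the biases,
$$\mathbb E\|V'V'^\top-I_k\|_F^2\le k^2/\Gamma^2\le32k^{-3},$$
so this norm is at most $1/k$ with probability $1-o(1)$. The matrix with columns $g_{i\ell}/\Gamma$ is within $12/k$ of $V$ in Frobenius norm. Dividing these matrices by a common factor $\kappa=1+O(1/k)\ge1$ gives matrices $G_i$ satisfying items 1 and 2, with $s=\kappa\eta\Gamma/(2km_t)\in[\lambda/12,\lambda]$.

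By item 1, the density of $N(0,G_i'G_i'^\top)$ is at most $(1-O(1/k))^{-k/2}=O(1)$ times the standard Gaussian density. This proves item 3 for Gaussian projections. For sign projections, the columns of $G_i'$ have norm $O(\sqrt{k/m_t})=O(\sqrt k\,2^{-k/2})$. Fact B.2 with $\delta=k^52^{-k/2}$ gives the required coupling. ∎

In the next two proofs we condition on a teacher and batch satisfying Lemma E.1. The student neurons are then independent.

### E.2 Proof of Theorem 4.2

Fixing $x''$ turns neuron $i$ into
$$s\,\sigma\big(G_i'\xi_i\cdot x'+b_i/s+\zeta_i\big),\qquad \zeta_i=x''\cdot G_i''\xi_i.$$
Two applications of Fact B.3 give $(\mathbb E_{x'',\xi_i}|\zeta_i|^k)^{1/k}\le k\|G_i''\|_F=O(1)$. Hence $\Pr[|\zeta_i|>r]\le8^{-k}$.

Let $\tilde b_i$ be $b_i/s$ plus the value of $\zeta_i$ clipped to $[-r,r]$. Since $\lambda\ge1/k$, we have $|\tilde b_i|\le12k+r\le k^2$. For $i\notin J$ we have $|\tilde b_i|\le13r$. For each fixed $x''$, apply Theorem 4.5 to the pairs $(G_i'\xi_i,\tilde b_i)$ with parameter $13r$.

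Call $x''$ *good* if a witness $g_{x''}$ exists and no clipping occurs. The expected fraction of $x''$ that are not good is at most $2^{-13r}+m_s8^{-k}\le2^{-3r}$. With probability at least $1-2^{-r}$ over the projection, this fraction is at most $2^{-2r}$. On that event define
$$\mu(x)=\frac{\chi(x')\,g_{x''}(x')}{1+2^{-13r}}$$
for good $x''$, and $\mu(x)=0$ otherwise. Then $0\le\mu\le1$ and $\mathbb E\mu\ge1-2^{-r}$. By Cauchy–Schwarz, every $a$ satisfies
$$|\mathbb E[\mu\chi f_s]|\le s\,2^{-13r}\|a_J\|_2 .$$

The hinge, squared and base-2 logistic losses are nonnegative convex functions $\varphi$ of the margin, with $\varphi(0)=1$ and $|\varphi'(0)|\le2$. Therefore
$$\mathbb E\varphi(\chi f_s)\ge\mathbb E[\mu\,\varphi(\chi f_s)]\ge\mathbb E\mu-2\,|\mathbb E[\mu\chi f_s]|\ge1-2^{-r}\big(1+\lambda\|a_J\|_2\big).$$

If $\eta\ge\sqrt{km_t}$, then $r\lambda\ge1$ and $J$ is empty. In that case $\mathbb E[\mu\chi f_s]=0$, so $\chi f_s$ cannot be positive everywhere. ∎

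### E.3 Proof of Theorem 4.3

We use only the $m_0\ge k^42^k$ neurons with zero bias. Let $t=k^{1/4}$, and for $w\in\mathbb R^k$ define
$$A(w)=\sum_{z\in\{\pm1\}^k}\chi(z)\cos(tw\cdot z)=(-1)^{k/2}\,2^k\prod_j\sin(tw_j).$$
Take $a_i=-2kA(G_i'\xi_i)/(sm_0)$.

**The mean of one neuron.** Drop the index $i$, and let $F(x)=\mathbb E_\xi[A(G'\xi)\,\sigma(x\cdot G\xi)]$. By Fact B.3, all but a $16^{-k}$ fraction of inputs satisfy $\|G''^\top x''\|_2=O(k^{-1/2})$. Fix such an input. Then $X=x\cdot G\xi$ has variance $(1+o(1))k$.

For each $z$, write $z\cdot G'\xi=\beta X+Z$, where $Z$ is a centered Gaussian independent of $X$. Then $|\beta|\le2$, and
$$\mathbb E[\cos(tz\cdot G'\xi)\,\sigma(X)]=e^{-t^2\operatorname{Var}(Z)/2}\;\mathbb E[\cos(t\beta X)\,\sigma(X)].\tag{5}$$

Suppose $z$ is at Hamming distance $j\ge1$ from the nearer of $\pm x'$. Then $\|z-\beta x'\|_2^2\ge j$, and so
$$\operatorname{Var}(Z)=\|G'^\top(z-\beta x')-\beta G''^\top x''\|_2^2\ge j/2.$$
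These $z$ contribute at most $O(\sqrt k)\sum_{j\ge1}k^je^{-j\sqrt k/4}=o(1/k)$ to $|F(x)|$.

For $z=\pm x'$ we have $\chi(z)=\chi(x)$, $\operatorname{Var}(Z)=O(1/k)$ and $|\beta|=1+o(1)$. After rescaling $X$ to unit variance, Fact B.5 shows that (5) equals $-(1+o(1))/(\sqrt{2\pi}\,k)$. Consequently
$$-2k\,\chi(x)F(x)=4/\sqrt{2\pi}+o(1)>1.$$

On the remaining inputs we use $|F(x)|\le2^k\|G^\top x\|_2$. Cauchy–Schwarz then gives $L(-2kF)=O(k^{3/2}2^{-k})$. By convexity, the same bound holds for $L(\bar f)$, where $\bar f=\mathbb E_\xi f_s$ is an average of such functions.

**The variance.** The density bound in Lemma E.1 and $\mathbb E\sin^2(tw_j)\le1/2$ for standard Gaussian $w_j$ give $\mathbb EA(G'\xi)^2=O(2^k)$. By Gaussian concentration, there is a constant $C'$ with $\mathbb E[\|G\xi\|_2^2\,\mathbf 1(\|G\xi\|_2^2>C'k)]\le4^{-k}$. Since $|A|\le2^k$, it follows that
$$\mathbb E\big[A(G'\xi)^2\,\|G\xi\|_2^2\big]=O(k2^k).$$
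By independence of the neurons,
$$\mathbb E_\xi\,\mathbb E_x(f_s-\bar f)^2=O(k^32^k/m_0)=O(1/k).$$
The hinge loss is 1-Lipschitz, so $\mathbb E_\xi L(f_s)=O(k^{-1/2})$. Markov's inequality finishes the proof. ∎
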